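\documentclass[journal,draftclsnofoot,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\theoremstyle{remark}
\newtheorem{rem}{Remark}
\newcommand{\E}{\mathrm{E}}
\newcommand{\hb}{\bar h}
\newcommand{\FD}{\mathrm{FD}}
\newcommand{\HD}{\mathrm{HD}}

\begin{document}

\title{The Interference-Free Corner Point of the Gaussian Causal Cognitive Relay Channel}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the causal cognitive relay channel (CRC), the second of two senders overhears the first through a noisy link of gain $c$. If it knew the first message in advance, dirty paper coding would give it the interference-free rate. We determine the largest rate the first user can keep when the second user attains that rate causally. The result is exact for the real scalar Gaussian CRC with independent noises, for all gains and powers, in the full-duplex mode and in the two-phase half-duplex mode. However large $c$ is, this corner point is the same as in the interference channel without cooperation. The only exception is the full-duplex mode with $|c|>1$ and very strong interference at both receivers. The non-causal corner point can be larger by an unbounded amount.

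The converse comes from a new explicit outer bound, which has two further consequences. First, let the second user back off by $\eta$. If its interference is weak but nonzero and $|c|$ exceeds an explicit threshold, the first user gains order $\sqrt\eta$ in the full-duplex mode, and a scheme that strengthens the interference and uses no binning is optimal to within $O(\eta^{3/2})$. Second, let the interference at the first receiver be weak, and fix the first user's rate between the causal and non-causal corner points. As $|c|\to\infty$, the second user then loses $\Theta(1/c^2)$ in the full-duplex mode and $\Theta(1/\log|c|)$ in the half-duplex mode.
\end{abstract}

\section{Introduction}

\IEEEPARstart{T}{he} causal cognitive relay channel (CRC) has a primary pair $S_1$--$T_1$ and a cognitive pair $S_2$--$T_2$. The cognitive sender learns about the primary message only by listening to $S_1$. It can use what it hears to relay that message or to precode against it.

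Wu and Vu \cite{WuVu} combine these two uses in their partial decode-forward binning (PDF-binning) schemes. One of their conclusions is that $S_2$ can reach its interference-free rate in both the full- and half-duplex modes. In the Gaussian signaling that they give for this purpose, however, the primary rate is zero. With non-causal cognition, $S_2$ reaches the same rate while $S_1$ keeps a rate that $T_2$ need not be able to decode. It is natural to expect that a strong enough cooperation link recovers at least part of this advantage.

In this paper we show that it recovers none of it. If $S_1$ interferes at $T_2$ at all and $S_2$ operates at the interference-free rate, then the primary rate cannot exceed the rate at which $T_2$ can decode the primary message. This holds for every code and every finite cooperation gain. It leads to the exact corner point of the capacity region for all channel parameters.

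We first discuss related results and then summarize our own.

\subsection{Related work}

\subsubsection{Full-duplex case}
\emph{i) Interference channel:}
Costa \cite{Costa85} states the corner point of the weak Gaussian interference channel, and Sason \cite{Sason} points out a gap in the proof. Polyanskiy and Wu \cite{PW} settle the problem. They replace a nearly capacity-achieving codeword by Gaussian noise and compare the interfering codebook at two signal-to-noise ratios (SNRs). We borrow this idea, but their proof needs independent inputs. Gohari and Nair \cite{GN} introduce auxiliary receivers and use them to bound the slope of the region at this corner; see also \cite{GNN}.

\emph{ii) Relay channel:}
Decode-forward and the cutset bound are due to Cover and El Gamal \cite{CEG}. Liu and \"Ozg\"ur \cite{LO} improve on the cutset bound for primitive relay channels by reverse hypercontractivity, following Liu, van Handel and Verd\'u \cite{LHV}. El Gamal, Gohari and Nair \cite{EGN} improve on it by conditioning on the past of the relay and the future of the destination, and by charging the relay for the noise it forwards. Our converse uses both techniques.

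\emph{iii) Cognitive interference channel:}
Devroye, Mitran and Tarokh \cite{DMT} introduce the non-causal model. Its Gaussian capacity region under weak interference at the primary receiver is found in \cite{WVA,JV}. It is achieved by dirty paper coding \cite{Costa83}, and it does not depend on the gain from $S_1$ to $T_2$.

\emph{iv) Interference channel with source cooperation:}
Bounds for cooperating sources appear in \cite{HM,PV,YT,Tun}. For one overhearing sender, Cao and Chen \cite{CC} treat the channel with no link from $S_2$ to $T_1$, where they identify a corner point and regimes in which cognition is useless. Mirmohseni, Akhbari and Aref \cite{MAA} obtain capacity regions for degraded and semi-deterministic classes under strong interference. Cardone et al.\ \cite{CTKS,CTK} give constant-gap results for large classes of Gaussian channels. We know of no earlier bound that separates the causal corner point from the non-causal one for arbitrarily strong cooperation links; see Section \ref{sec:compare}.

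\subsubsection{Half-duplex case}
Listen-then-transmit schemes are given in \cite{DMT,WuVu}. Constant-gap results for several half-duplex configurations appear in \cite{CTKShd,WPVW}. Numerical comparisons in \cite{WuVu} suggest that little is lost by half-duplex operation. Near the corner point, we find that the two modes behave very differently.

\subsection{Summary of Main Results}
Let $a$, $b$ and $c$ be the gains from $S_1$ to $T_2$, from $S_2$ to $T_1$ and from $S_1$ to $S_2$. Let $P_1,P_2>0$ be the powers and $C(x)=\frac12\log(1+x)$. Define
\begin{align}\label{eq:Rabc}
R_a&=C\Big(\frac{a^2P_1}{1+P_2}\Big),\nonumber\\
R_b&=C(P_1+b^2P_2)-C(\min\{1,b^2\}P_2),\nonumber\\
R_c&=C(\max\{1,c^2\}P_1).
\end{align}

\subsubsection{Full-duplex case}
\begin{itemize}
\item For $a\ne0$, the largest $R_1$ compatible with $R_2=C(P_2)$ is $\min\{R_a,R_b,R_c\}$. For $a=0$ it is $\min\{R_b,C(P_1)\}$ (Theorem \ref{thm:corner}). For comparison, the non-causal value is $R_b$ for every $a$ when $|b|\le1$.
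\item Let $0<|a|<1$ and $c^2>a^2/(1+P_2)$. At $R_2=C(P_2)-\eta$ we find the largest $R_1$ to within $O(\eta^{3/2})$. It equals $R_a+\kappa\sqrt\eta+O(\eta)$ for an explicit $\kappa>0$. For smaller $c^2$ there is no $\sqrt\eta$ term (Theorem \ref{thm:near}).
\end{itemize}

\subsubsection{Half-duplex case}
In the two-phase model, the corner point equals that of the non-cooperative interference channel for all parameters (Corollary \ref{cor:hd}). For $a\neq0$, backing off by $\eta$ gives at most $R_a+O(\eta\log(1/\eta))$.

\subsubsection{Strong cooperation links}
Let $a\ne0$, $|b|\le1$ and $R_a<R_1\le R_b$. As $|c|\to\infty$, the smallest possible loss in $R_2$ is $\Theta(1/c^2)$ in the full-duplex mode and $\Theta(1/\log|c|)$ in the half-duplex mode. PDF-binning attains both orders (Theorem \ref{thm:price}).

We do not determine the rest of the capacity region.

\section{CRC Channel Models}

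\subsection{Full-duplex Gaussian CRC model}
We use the standard form of \cite{WuVu}:
\begin{align}\label{eq:model}
Y_1=X_1+bX_2+Z_1,\qquad Y_2=aX_1+X_2+Z_2,\qquad Y=cX_1+Z.
\end{align}
Here $Y_1$, $Y_2$ and $Y$ are received at $T_1$, $T_2$ and $S_2$. The gains are real. The noises are $\mathcal N(0,1)$, independent of each other and over time.

The messages $W_1,W_2$ are independent and uniform. A code of length $n$ has encoders $X_1^n=x_1^n(W_1)$ and $X_{2k}=x_{2k}(W_2,Y^{k-1})$ with $\sum_k\E X_{jk}^2\le nP_j$. Receiver $T_j$ decodes $W_j$ from $Y_j^n$. The capacity region $\mathcal C_\FD$ is the closure of the set of rate pairs achievable with vanishing average error probability.

\subsection{Half-duplex Gaussian CRC model}
A half-duplex code also fixes a listening time $m=\tau n$. For $k\le m$ we have $X_{2k}=0$, and for $k>m$ we have $X_{2k}=x_{2k}(W_2,Y^m)$. The power constraints are averaged over the whole block, and $\tau$ may be chosen freely. The resulting capacity region satisfies $\mathcal C_\HD\subseteq\mathcal C_\FD$.

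For $0\le\eta\le C(P_2)$, define
\begin{align*}
R_\FD(\eta)=\max\{R_1:(R_1,C(P_2)-\eta)\in\mathcal C_\FD\},
\end{align*}
and define $R_\HD(\eta)$ in the same way. The corner points are $R_\FD(0)$ and $R_\HD(0)$.

\subsection{Notation}
Logarithms are natural. For a vector in $\mathbb R^d$ we write $\hb(\cdot)=h(\cdot)-\frac d2\log 2\pi e$, so that standard Gaussian noise has $\hb=0$. We also put
\begin{gather*}
b_-=\min\{1,b^2\},\qquad b_+=\max\{1,b^2\},\qquad t=\max\{1,a^2\},\qquad s_0=\frac{a^2}{1+P_2},\\
\Sigma_1(\sigma)=C(P_1+b^2P_2+2b\sigma),\qquad \Sigma_2(\sigma)=C(a^2P_1+P_2+2a\sigma).
\end{gather*}

We use the I-MMSE relation \cite{GSV}. If $\E\|X\|^2<\infty$ and $N$ is an independent standard Gaussian vector, then the derivative of $I(X;\sqrt sX+N)$ in $s$ is half the minimum mean-square error in estimating $X$. This error is nonincreasing in $s$. Hence the mutual information is nondecreasing and concave in $s$, and it vanishes at $s=0$.

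\section{Full-duplex inner and outer bounds}
We call $(\beta^2,p,\sigma)$ \emph{admissible} if
\begin{align}\label{eq:adm}
0\le\beta^2\le P_1,\qquad 0\le p\le P_2,\qquad \sigma^2\le(P_1-\beta^2)(P_2-p).
\end{align}
Here $\beta^2$ is the power in $X_1$ that $S_2$ cannot predict, $p$ is the power that $S_2$ spends on its own message, and $\sigma$ is the cross-correlation of the inputs.

\subsection{Interference-forwarding inner bound}
The following bound is not new. It is a decode-forward scheme with a cooperative common message, as in \cite{YT,CTKS}. Using a relay to strengthen interference is an idea of Dabora, Mari\'c and Goldsmith \cite{DMG}.

\begin{thm}\label{thm:inner}
For every admissible $(\beta^2,p,\sigma)$, the region $\mathcal C_\FD$ contains all nonnegative pairs with
\begin{align*}
R_2\le C(p),\qquad R_1\le C(c^2\beta^2),\qquad R_1\le\Sigma_1(\sigma)-C(b_-p),\qquad R_1+R_2\le\Sigma_2(\sigma).
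\end{align*}
\end{thm}

\begin{proof}
Let $(U_1,U_2)$ be jointly Gaussian with variances $P_1-\beta^2$ and $P_2-p$ and covariance $\sigma$. Let $F_1\sim\mathcal N(0,\beta^2)$ and $F_2\sim\mathcal N(0,p)$ be independent of each other and of $(U_1,U_2)$. Put $X_j=U_j+F_j$.

\subsubsection{Codebook generation}
For each block and each value $w'$ of the previous primary message, draw $(u_1^n,u_2^n)(w')$ and codewords $f_1^n(w_1|w')$ and $f_2^n(w_2|w')$, all independently.

\subsubsection{Encoding}
In block $i$, sender $S_j$ transmits $u_j^n(w_{1,i-1})+f_j^n(w_{j,i}|w_{1,i-1})$, where $S_2$ uses its estimate of $w_{1,i-1}$. The initial and final primary messages are fixed.

\subsubsection{Decoding}
$S_2$ decodes $w_{1,i}$ after block $i$ if $R_1<C(c^2\beta^2)$. The destinations decode backward, so they know $w_{1,i}$ when they process block $i$. A wrong $w_{1,i-1}$ changes all four codewords. Hence $T_2$ decodes $(w_{1,i-1},w_{2,i})$ if $R_2<C(p)$ and $R_1+R_2<\Sigma_2(\sigma)$.

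If $|b|\ge1$, then $T_1$ searches over the same pair and finds $w_{1,i-1}$ when $R_1+R_2<\Sigma_1(\sigma)$. If $|b|<1$, it treats $F_2$ as noise and succeeds when $R_1<\Sigma_1(\sigma)-C(b^2p)$. Letting the number of blocks grow proves the theorem.
\end{proof}

\subsection{Outer bound}\label{sec:outer}

\begin{thm}\label{thm:outer}
Let $(R_1,R_2)\in\mathcal C_\FD$ with $R_2>0$, and put $\eta=C(P_2)-R_2$. There is an admissible $(\beta^2,p,\sigma)$ such that
\begin{align}
R_2&\le C(p),\label{eq:o1}\\
R_1&\le\Sigma_1(\sigma)-C\big(b_-(e^{2R_2}-1)\big),\label{eq:o2}\\
R_1&\le C(u\beta^2)+\frac{b_+\eta}{u-1}\qquad\text{for all }u\ge c^2\text{ with }u>1.\label{eq:o3}
\end{align}
If $a\ne0$, the same triple also satisfies
\begin{align}
R_1+R_2&\le\Sigma_2(\sigma)+\Delta,\label{eq:o4}\\
R_1&\le C(u\beta^2)+\frac{u\eta}{u-s_0}+\Delta\qquad\text{for all }u\ge c^2\text{ with }u>s_0,\label{eq:o5}
\end{align}
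where
\begin{align}\label{eq:Delta}
\Delta=C\Big((c^2+t)D+2|c|\sqrt{2\eta D}\Big),\qquad D=\frac{2\,(C(p)-R_2)}{a^2(1-e^{-R_2})^2}.
\end{align}
\end{thm}

\begin{rem}Meaning of \eqref{eq:o4}.
\begin{itemize}
\item Without $\Delta$, this is the constraint that arises when $T_2$ decodes both messages.
\item We have $\Delta=0$ when $R_2=C(p)$. So whenever $S_2$ uses its own power $p$ as efficiently as it would without interference, that constraint is in force.
\end{itemize}
\end{rem}

The proof uses two lemmas. The first compares two SNRs when the noise is only approximately Gaussian and may depend on the input. It applies the method of \cite{LHV,LO}.

\begin{lem}\label{lem:robust}
Let $X$ take finitely many values in $\mathbb R^d$, and let $\gamma$ be the standard Gaussian law on $\mathbb R^d$. Let $N_1,N_2$ be jointly distributed with $X$, with finite divergences $d_j=D(P_{N_j|X}\|\gamma|P_X)$. Then for $0<s_1<s_2$,
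\begin{align*}
I(X;\sqrt{s_1}X+N_1)\le I(X;\sqrt{s_2}X+N_2)+\frac{(\sqrt{s_2d_1}+\sqrt{s_1d_2})^2}{s_2-s_1}.
\end{align*}
The same holds when all informations and divergences are conditioned on a further random variable.
\end{lem}
\begin{proof}
See Appendix \ref{app:robust}.
\end{proof}

The second lemma is the main step, and we state it for both modes. Fix a code and put $r_j=\frac1nI(W_j;Y_j^n)$. Introduce an auxiliary observation
\begin{align*}
G_k=\sqrt t\,X_{1k}+Z_{0k},
\end{align*}
where $Z_0^n$ is new independent standard Gaussian noise. No encoder sees $G^n$. Define
\begin{align*}
\text{full-duplex:}&\quad Q=\emptyset,\quad O_k=(Y_k,G_k);\\
\text{half-duplex:}&\quad Q=Y^m,\quad O_k=G_k.
\end{align*}
In both modes, let
\begin{gather*}
\Omega=(W_1,Z^n,Z_0^n),\qquad V_k=(Q,O^{k-1},Y_{2,k+1}^n),\qquad \bar X_{2k}=\E[X_{2k}|\Omega],\\
B_k=X_{2k}-\bar X_{2k}+Z_{2k},\qquad p=\frac1n\sum_k\E(X_{2k}-\bar X_{2k})^2.
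\end{gather*}
The model gives three properties.
\begin{itemize}
\item[(P1)] $(Q,O^n,X_1^n)$ is a function of $\Omega$, and $\Omega$ is independent of $W_2$.
\item[(P2)] $X_{2k}$ is a function of $(W_2,Q,O^{k-1})$. Hence $\bar X_{2k}$ is a function of $(Q,O^{k-1})$.
\item[(P3)] $Z_{0k}$, $Z_{2k}$ and $(W_1,W_2,Z^n,V_k)$ are mutually independent.
\end{itemize}
Since $Y_{2k}=aX_{1k}+\bar X_{2k}+B_k$ and $\sum_k\E B_k^2=n(1+p)$, we have
\begin{align}\label{eq:r2}
nr_2\le I(W_2;Y_2^n|\Omega)=\hb(B^n|\Omega)\le nC(p).
\end{align}

\begin{lem}\label{lem:est}
Let $a\ne0$ and $r_2>0$, and put $E_k=X_{1k}-\E[X_{1k}|V_k,W_2,Y_{2k}]$. In both modes,
\begin{align*}
\frac1n\sum_k\E E_k^2\le\frac{2\,(C(p)-r_2)}{a^2(1-e^{-r_2})^2}.
\end{align*}
\end{lem}

\begin{proof}
By \eqref{eq:r2}, $p>0$. Put
\begin{align*}
\delta=C(p)-r_2,\qquad \omega=1-\frac1{\sqrt{1+p}},\qquad s=\frac{a^2}{\sqrt{1+p}}.
\end{align*}
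With $N\sim\mathcal N(0,1)$ independent of everything else, define
\begin{align*}
f(x)&=\frac1n\sum_kI(X_{1k};\sqrt xX_{1k}+N|V_k),\\
g(x)&=\frac1n\sum_kI(X_{1k};\sqrt xX_{1k}+N|V_k,W_2).
\end{align*}

\emph{Step 1.} By (P1), $I(W_2;O^n|Q)=0$ and $nr_2\le I(W_2;Y_2^n|Q)$. Telescoping $I(W_2;O^k,Y_{2,k+1}^n|Q)$ over $k=0,\dots,n$, as in the Csisz\'ar sum identity \cite{EGK}, gives
\begin{align}\label{eq:tele}
r_2\le\frac1n\sum_k\big[\hb(Y_{2k}|V_k)-\hb(Y_{2k}|V_k,W_2)-I(W_2;O_k|V_k)\big].
\end{align}

\emph{Step 2.} By (P2), $X_{2k}$ is known given $(V_k,W_2)$. This is where causality enters. With (P3) it gives
\begin{align}\label{eq:term2}
\frac1n\sum_k\hb(Y_{2k}|V_k,W_2)=g(a^2).
\end{align}
Since $s\le t$, property (P3) shows that $\sqrt sX_{1k}+N$ can be simulated from $G_k$. Therefore
\begin{align}\label{eq:term3}
\frac1n\sum_kI(W_2;O_k|V_k)\ge\frac1n\sum_kI(W_2;\sqrt sX_{1k}+N|V_k)=f(s)-g(s).
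\end{align}
We could not use $Y_k$ here, because its noise $Z_k$ may be correlated with the future outputs in $V_k$.

\emph{Step 3.} Let $d$ be the average over $k$ of the conditional divergence of $B_k$ given $(X_{1k},V_k)$ from $\mathcal N(0,1+p)$. Since $\sum_k\E B_k^2=n(1+p)$,
\begin{align*}
d=C(p)-\frac1n\sum_k\hb(B_k|X_{1k},V_k).
\end{align*}
The pair $(X_{1k},V_k)$ is a function of $(\Omega,B_{k+1}^n)$. So the last sum is at least $\hb(B^n|\Omega)\ge nr_2$, and $d\le\delta$.

Apply Lemma \ref{lem:robust} conditionally on $V_k$ with
\begin{align*}
s_1=\frac{a^2}{1+p},\qquad s_2=s,\qquad N_1=\frac{\mathrm{sign}(a)B_k}{\sqrt{1+p}},\qquad N_2=N.
\end{align*}
Here $d_2=0$ and $s_2/(s_2-s_1)=1/\omega$. Because $\bar X_{2k}$ is a function of $V_k$, we obtain
\begin{align}\label{eq:term1}
\frac1n\sum_k\hb(Y_{2k}|V_k)&=\frac1n\sum_k\big[\hb(B_k|X_{1k},V_k)+I(X_{1k};aX_{1k}+B_k|V_k)\big]\nonumber\\
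&\le C(p)-d+f(s)+\frac d\omega\;\le\; r_2+f(s)+\frac\delta\omega.
\end{align}
The last step uses $d\le\delta$ and $\omega<1$.

\emph{Step 4.} Substitute \eqref{eq:term2}--\eqref{eq:term1} into \eqref{eq:tele}. The terms $r_2$ and $f(s)$ cancel, leaving
\begin{align*}
g(a^2)-g(s)\le\delta/\omega.
\end{align*}
Given $(V_k,W_2)$, the output $Y_{2k}$ is a Gaussian observation of $X_{1k}$ at SNR $a^2$. By the I-MMSE relation,
\begin{align*}
g(a^2)-g(s)\ge\frac{a^2-s}{2}\cdot\frac1n\sum_k\E E_k^2.
\end{align*}
Finally, $a^2-s=a^2\omega$, and $\omega\ge1-e^{-r_2}$ by \eqref{eq:r2}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:outer}]
We prove the inequalities for each code, with $(r_1,r_2)$ in place of $(R_1,R_2)$ and $\eta=C(P_2)-r_2$. For a pair in $\mathcal C_\FD$, Fano's inequality provides codes with $r_j\to R_j$. The theorem then follows by passing to a subsequence along which the triples converge.

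\emph{The triple.} Take $p$ as above, and let
\begin{align*}
\beta^2=\frac1n\sum_k\E\,\mathrm{Var}(X_{1k}|Y^{k-1}),\qquad \sigma=\frac1n\sum_k\E X_{1k}X_{2k}.
\end{align*}
Given $Y^{k-1}$, the inputs $X_{1k}$ and $X_{2k}$ are independent, and $\E[X_{2k}|Y^{k-1}]=\bar X_{2k}$. So the Cauchy--Schwarz inequality, applied to the two conditional means, gives \eqref{eq:adm}. Inequality \eqref{eq:o1} is \eqref{eq:r2}.

We also record that $nr_2\le I(W_2;Y_2^n|W_1)\le\hb(Y_2^n|W_1)\le nC(P_2)$. It follows that
\begin{align}\label{eq:N}
\hb(Y_2^n|W_1,W_2)=\hb(Y_2^n|W_1)-I(W_2;Y_2^n|W_1)\le n\eta.
\end{align}
This limits how much of its own receiver noise $S_2$ can forward.

\emph{A sum-rate inequality for both modes.} The output $Y_1^n$ is a function of $W_2$, of $X_1^n+Z_1^n$ and of the observations of $S_2$. Since $t\ge1$, the sequence $X_1^n+Z_1^n$ can be simulated from $G^n$. Hence, using (P1),
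\begin{align*}
nr_1&\le I(W_1;Q,O^n)=I(W_1;Q)+\hb(O^n|Q,W_2),\\
nr_2&\le\hb(Y_2^n|Q)-\hb(Y_2^n|Q,W_2).
\end{align*}
By the chain rule,
\begin{align*}
\hb(O^n|Q,W_2)-\hb(Y_2^n|Q,W_2)=\hb(O^n|Y_2^n,Q,W_2)-\hb(Y_2^n|O^n,Q,W_2).
\end{align*}
The last entropy is at least $\hb(Y_2^n|\Omega,W_2)=0$. Therefore
\begin{align}\label{eq:sum}
n(r_1+r_2)\le I(W_1;Q)+\hb(Y_2^n|Q)+\sum_k\hb(O_k|V_k,W_2,Y_{2k}).
\end{align}

\emph{Proof of \eqref{eq:o4}.} In the full-duplex mode $Q$ is empty. Subtracting the estimate of $X_{1k}$ from $O_k$ gives
\begin{align*}
\hb(O_k|V_k,W_2,Y_{2k})\le\hb(cE_k+Z_k,\ \sqrt tE_k+Z_{0k}).
\end{align*}
Put $D'=\frac1n\sum_k\E E_k^2$ and $\chi=\frac1n\sum_k\E E_kZ_k$. By (P3), $Z_{0k}$ is independent of $(E_k,Z_k)$. So the time-averaged second-moment matrix of the pair above has determinant
\begin{align}\label{eq:det}
(1+c^2D'+2c\chi)(1+tD')-t(cD'+\chi)^2\le1+(c^2+t)D'+2c\chi.
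\end{align}

To bound $\chi$, let $H_k=(W_1,W_2,Z_0^n,Z^{k-1},Y_2^n)$ and $\hat Z_k=\E[Z_k|H_k]$. The Gaussian maximum-entropy bound gives
\begin{align*}
I(Z_k;H_k)\ge-\tfrac12\log(1-\E\hat Z_k^2)\ge\tfrac12\E\hat Z_k^2.
\end{align*}
By the chain rule and \eqref{eq:N},
\begin{align*}
\sum_kI(Z_k;H_k)=I(Z^n;Y_2^n|W_1,W_2,Z_0^n)=\hb(Y_2^n|W_1,W_2)\le n\eta.
\end{align*}
Since $E_k$ is a function of $H_k$, we have $\E E_kZ_k=\E E_k\hat Z_k$. Hence $|\chi|\le\sqrt{2\eta D'}$.

Lemma \ref{lem:est} gives $D'\le D$. Combining \eqref{eq:sum}, \eqref{eq:det} and the concavity of $\log\det$, we get
\begin{align}\label{eq:sum2}
r_1+r_2\le\tfrac1n\hb(Y_2^n)+\Delta.
\end{align}
As $\hb(Y_2^n)\le n\Sigma_2(\sigma)$, this proves \eqref{eq:o4}.

Inequalities \eqref{eq:o2}, \eqref{eq:o3} and \eqref{eq:o5} are proved in Appendix \ref{app:rest}.
\end{proof}

\subsection{Comparison with existing outer bounds}\label{sec:compare}
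The cutset, sum-rate, $2R_1+R_2$ and $R_1+2R_2$ bounds for this channel are listed in \cite[(6), (10), (11)]{CTK}. Evaluate them with independent full-power Gaussian inputs. Each bound that involves the cooperation link then grows without limit in $|c|$. For $|b|\le1$, the others are satisfied by $(R_b,C(P_2))$. Thus these bounds admit the non-causal corner point for all large $|c|$. In contrast, \eqref{eq:o4} gives $R_1\le R_a$ at $R_2=C(P_2)$ for every $c$, provided $a\ne0$.

\section{Full-duplex capacity at and near the corner point}

\subsection{The corner point}

\begin{thm}\label{thm:corner}
For all real $a,b,c$ and all $P_1,P_2>0$, the channel \eqref{eq:model} has
\begin{align*}
R_\FD(0)=\begin{cases}\min\{R_a,R_b,R_c\},&a\ne0,\\ \min\{R_b,C(P_1)\},&a=0.\end{cases}
\end{align*}
\end{thm}

\begin{rem}Special cases.
\begin{itemize}
\item Setting $c=0$ gives the corner point of the interference channel, in agreement with \cite{PW}.
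\item Overhearing raises the corner point if and only if $|c|>1$, $a^2>1+P_2$ and $b^2>1+P_1$. These are the conditions for all three rates in \eqref{eq:Rabc} to exceed $C(P_1)$. The last two are the strict very-strong-interference conditions.
\item For $0<|a|<1$ and $|b|\le1$, the causal corner point is $R_a$ for every $c$, while the non-causal one is $R_b$ \cite{WVA,JV}. The difference is unbounded: take $b=0$ and $P_1=P_2\to\infty$.
\end{itemize}
\end{rem}

\begin{proof}
\emph{Converse.} Apply Theorem \ref{thm:outer} with $\eta=0$. Inequality \eqref{eq:o1} forces $p=P_2$, and hence $\sigma=0$. Then \eqref{eq:o2} gives $R_1\le R_b$, and \eqref{eq:o3} with $u\downarrow\max\{1,c^2\}$ gives $R_1\le R_c$. If $a\ne0$, then $D=\Delta=0$ and \eqref{eq:o4} gives $R_1\le R_a$.

Now let $a=0$. For any code,
\begin{align*}
I(X_2^n;X_2^n+Z_2^n|W_2)=\hb(Y_2^n)-nr_2\le n(C(P_2)-r_2).
\end{align*}
Split $Z_1$ into independent parts $Z'$ and $Z''$ of variances $1-\epsilon$ and $\epsilon$. By data processing and concavity in the SNR,
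\begin{align*}
nr_1&\le I(X_1^n;X_1^n+Z'^n)+I(X_2^n;bX_2^n+Z''^n|W_2)\\
&\le nC\Big(\frac{P_1}{1-\epsilon}\Big)+n\max\{1,b^2/\epsilon\}(C(P_2)-r_2).
\end{align*}
Letting $r_2\to C(P_2)$ and then $\epsilon\to0$ gives $R_1\le C(P_1)$.

\emph{Achievability.} If $a\ne0$ and $|c|\ge1$, use Theorem \ref{thm:inner} with $(\beta^2,p,\sigma)=(P_1,P_2,0)$.

Otherwise use independent Gaussian codebooks without cooperation. When $a\ne0$, receiver $T_2$ first decodes and removes $X_1$, which is possible for $R_1<R_a$. Receiver $T_1$ treats $X_2$ as noise if $|b|<1$ and decodes jointly if $|b|\ge1$. It succeeds for $R_1<\min\{R_b,C(P_1)\}$.
\end{proof}

\subsection{The boundary near the corner point}

\begin{thm}\label{thm:near}
Assume $0<a^2\le1+P_2$ and $R_a<R_b$. Both hold for every $b$ when $0<|a|<1$. Fix the channel and let $\eta\downarrow0$.
\begin{itemize}
\item[(i)] Let $c^2>s_0$. Put $q=(1+P_2)(1-e^{-2\eta})$ and $\alpha(R)=\sqrt{P_1-(e^{2R}-1)/c^2}$. For small $\eta$, the equation
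\begin{align}\label{eq:fix}
R=\Phi(R):=C\big(a^2P_1+P_2+2|a|\,\alpha(R)\sqrt q\big)-C(P_2)+\eta
\end{align}
has a unique solution $R_{\mathrm{IF}}(\eta)$, and
\begin{align*}
R_{\mathrm{IF}}(\eta)\le R_\FD(\eta)\le R_{\mathrm{IF}}(\eta)+O(\eta^{3/2}).
\end{align*}
In particular, $R_\FD(\eta)=R_a+\kappa\sqrt\eta+O(\eta)$, where
\begin{align*}
\kappa=\frac{|a|\sqrt{2P_1(1+P_2)(1-s_0/c^2)}}{1+a^2P_1+P_2}.
\end{align*}
\item[(ii)] Let $c^2\le s_0$. Then $R_\FD(\eta)=R_a+O(\eta^{3/4})$.
\end{itemize}
\end{thm}

\begin{proof}
See Appendix \ref{app:near}.
\end{proof}

\begin{rem}
The rate $R_{\mathrm{IF}}(\eta)$ is achieved by Theorem \ref{thm:inner} with $\sigma$ of the same sign as $a$. Thus $S_2$ spends its spare power on making the interference at its own receiver stronger. It does so even when $ab<0$, in which case this lowers the received power at $T_1$.
\end{rem}

\subsection{Comparison with Han-Kobayashi PDF-binning}
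Consider the Gaussian region in \cite[Corollary 2]{WuVu} with $a\ne0$. In the notation of that corollary, put $y=\beta^2+\delta^2\in[0,P_1]$. Its constraints $R_2\le I_{12}-I_1$ and $R_1+R_2\le I_2+I_3+I_{14}-I_1$ imply
\begin{align*}
R_2\le C\Big(\frac{P_2}{1+a^2y}\Big),\qquad R_1+R_2\le C(a^2P_1+P_2)+\tfrac12\max\{1,c^2\}\,y.
\end{align*}
The function $C(P_2)-C(P_2/(1+a^2y))$ is concave and strictly increasing in $y$, and it vanishes at $y=0$. So $y$ is at most a constant times $C(P_2)-R_2$. Hence
\begin{align*}
R_1\le R_a+K(C(P_2)-R_2)
\end{align*}
for a constant $K$. This inequality is linear, so it also holds on the convex hull.

Under the assumptions of Theorem \ref{thm:near}(i), that region therefore falls short of capacity by order $\sqrt\eta$. Wu and Vu conjecture that one binning step makes it unnecessary to have a forwarded message part that $T_2$ decodes \cite[Remark 5]{WuVu}. With their Gaussian signaling, this is not the case.

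\section{Half-duplex outer bound and corner point}
Let $\Gamma(\tau)=\tau C(c^2P_1/\tau)$ for $\tau>0$, with $\Gamma(0)=0$. This function is continuous and nondecreasing. Let
\begin{align*}
\nu=C(P_2)-\frac{P_2}{2(1+P_2)}>0.
\end{align*}

\begin{thm}\label{thm:hd}
Let $(R_1,R_2)\in\mathcal C_\HD$ with $R_2>0$, and put $\eta=C(P_2)-R_2$. Then
\begin{align}\label{eq:h1}
R_1\le C(P_1)+\Gamma(\eta/\nu).
\end{align}
If $a\ne0$, then also
\begin{align}\label{eq:h2}
R_1\le R_a+\eta+\Gamma(\eta/\nu)+C\Big(\frac{2t\eta}{a^2(1-e^{-R_2})^2}\Big).
\end{align}
\end{thm}

\begin{proof}
As before, it suffices to treat $(r_1,r_2)$ for a single code. Since $S_2$ is silent in the first phase,
\begin{align*}
r_2\le(1-\tau)C\Big(\frac{P_2}{1-\tau}\Big)\le C(P_2)-\nu\tau.
\end{align*}
The second step bounds a concave function of $\tau$ by its tangent at $0$. Hence $\tau\le\eta/\nu$. With $Q=Y^m$, the power constraint gives
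\begin{align*}
I(W_1;Q)\le n\Gamma(\tau)\le n\Gamma(\eta/\nu).
\end{align*}
Inequality \eqref{eq:h1} now follows from $nr_1\le I(W_1;Q,X_1^n+Z_1^n)\le I(W_1;Q)+nC(P_1)$.

For \eqref{eq:h2} we use \eqref{eq:sum}. The two inputs are independent given $Q$, so $\hb(Y_2^n|Q)\le nC(a^2P_1+P_2)$. Since $O_k=G_k$, the last sum in \eqref{eq:sum} is at most $nC\big(\frac tn\sum_k\E E_k^2\big)$. Lemma \ref{lem:est} and $p\le P_2$ complete the proof.
\end{proof}

\begin{cor}\label{cor:hd}
For all $b$ and $c$,
\begin{align*}
R_\HD(0)=\begin{cases}\min\{R_a,R_b,C(P_1)\},&a\ne0,\\ \min\{R_b,C(P_1)\},&a=0.\end{cases}
\end{align*}
For a fixed channel with $a\ne0$, we have $R_\HD(\eta)\le R_a+O(\eta\log(1/\eta))$ as $\eta\downarrow0$.
\end{cor}

\begin{proof}
The converse at $\eta=0$ follows from Theorem \ref{thm:corner}, the inclusion $\mathcal C_\HD\subseteq\mathcal C_\FD$ and \eqref{eq:h1}. The non-cooperative scheme in the proof of Theorem \ref{thm:corner} achieves these rates with $\tau=0$. The last claim follows from \eqref{eq:h2}.
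\end{proof}

\section{Performance comparison for strong cooperation links}

\subsection{Rate loss relative to non-causal cognition}
Fix a primary rate $R_1$. Let $\eta_\FD$ be the smallest $\eta$ with $(R_1,C(P_2)-\eta)\in\mathcal C_\FD$, and define $\eta_\HD$ likewise. With non-causal cognition, this loss is zero whenever $|b|\le1$ and $R_1\le R_b$.

\begin{thm}\label{thm:price}
Let $a\ne0$, $|b|\le1$ and $R_a<R_1\le R_b$. As $|c|\to\infty$ with all other parameters fixed,
\begin{align*}
\liminf c^2\eta_\FD&\ge\frac{a^2}2\Big(1-\frac1{\sqrt{1+P_2}}\Big)^2\big(e^{2(R_1-R_a)}-1\big),\\
\limsup c^2\eta_\FD&\le\frac{a^2}2\cdot\frac{P_2}{1+P_2}\big(e^{2R_1}-1\big),
\end{align*}
and
\begin{align*}
\nu(R_1-R_a)\le\liminf\,\eta_\HD\log|c|\le\limsup\,\eta_\HD\log|c|\le\nu R_1.
\end{align*}
\end{thm}

\begin{proof}
\emph{Upper bounds.} These come from the PDF-binning schemes of \cite{WuVu}, with no private primary part and zero correlation factor. By \cite[Corollary 1]{WuVu}, for $\beta^2\le P_1$ the region $\mathcal C_\FD$ contains
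\begin{align*}
\Big(\min\{C(c^2\beta^2),R_b\},\ C\Big(\frac{P_2}{1+a^2\beta^2}\Big)\Big).
\end{align*}
Take $\beta^2=(e^{2R_1}-1)/c^2$. The loss in $R_2$ is then at most $a^2\beta^2P_2/(2(1+P_2))$.

By \cite[Section VI-B]{WuVu}, with $\bar\tau=1-\tau$, the region $\mathcal C_\HD$ contains
\begin{align*}
\Big(\min\Big\{\tau C(c^2P_1),\ \tau C(P_1)+\bar\tau C\Big(\frac{P_1}{1+b^2P_2/\bar\tau}\Big)\Big\},\ \bar\tau C(P_2/\bar\tau)\Big).
\end{align*}
The second term of the minimum is at least $R_b$, because $x\mapsto C(P_1/(1+x))$ is convex. Take $\tau=R_1/C(c^2P_1)$. The loss in $R_2$ is then $\nu\tau(1+o(1))$.

In particular, both losses tend to zero.

\emph{Lower bounds.} Apply Theorem \ref{thm:outer} with $\eta=\eta_\FD\to0$. Then $p\to P_2$ and $\sigma\to0$, so \eqref{eq:o4} gives $\Delta\ge R_1-R_a-o(1)$. Since $C(p)-R_2\le\eta$, definition \eqref{eq:Delta} gives
\begin{align*}
e^{2\Delta}-1\le\frac{2c^2\eta_\FD\,(1+o(1))}{a^2\big(1-1/\sqrt{1+P_2}\big)^2}.
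\end{align*}
This proves the full-duplex bound.

For $|c|\ge1$ we have $\Gamma(x)\le x\log|c|+xC(P_1/x)$, and the last term vanishes as $x\to0$. So \eqref{eq:h2} gives $R_1-R_a\le(\eta_\HD/\nu)\log|c|+o(1)$.
\end{proof}

\subsection{Numerical example}
Let $P_1=P_2=10$, $a=0.3$ and $b=0.2$, and let the cognitive user operate at its interference-free rate. With non-causal cognition, the primary user keeps $R_b=1.513$ bits per channel use. With causal cognition it keeps $R_a=0.057$ bit, in either mode and for every $c$.

Now hold the primary rate at $R_b$ and measure the loss in nats. By Theorem \ref{thm:price}, the limit points of $c^2\eta_\FD$ lie in $[0.143,0.293]$, and those of $\eta_\HD\log|c|$ lie in $[0.751,0.781]$. To bring the loss down to a small $\eta$, the full-duplex mode needs $c^2$ of order $1/\eta$, while the half-duplex mode needs $c^2$ exponential in $1/\eta$.

\section{Conclusion}
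We have determined the interference-free corner point of the Gaussian CRC with independent noises for all parameters, in the full-duplex and two-phase half-duplex modes. Outside very strong interference, no finite cooperation gain improves on the interference channel at this point. Under the conditions of Theorem \ref{thm:near}(i), forwarding the interference is optimal to within $O(\eta^{3/2})$ near the corner. Under those of Theorem \ref{thm:price}, PDF-binning approaches the non-causal corner point at the best possible order in $c$, and that order is very different in the two modes.

We have not shown that the $O(\eta^{3/2})$ gap vanishes, and the constants in Theorem \ref{thm:price} do not match. These two questions, and the rest of the boundary, are left open here.

\appendices

\section{Proof of Lemma \ref{lem:robust}}\label{app:robust}
For $0<\rho<1$, let $T_\rho f(z)=\E f(\rho z+\sqrt{1-\rho^2}N)$ with $N\sim\gamma$, and write $\|f\|_q=(\int f^q d\gamma)^{1/q}$. Borell's reverse hypercontractivity \cite{Borell} (see also \cite[Lemma 2]{LO}) states that for $f\ge0$, $\lambda>0$ and $0<q<1$,
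\begin{align}\label{eq:borell}
\|T_\rho f\|_{-\lambda}\ge\|f\|_q\qquad\text{whenever }\rho^2(1+\lambda)\le1-q.
\end{align}

Put $\rho^2=s_1/s_2$ and $L_j=\sqrt{s_j}X+N_j$. Let $\pi_2$ be the density of $L_2$. Let $\pi_1$ be the density of $\rho L_2+\sqrt{1-\rho^2}N$, with $N$ independent of $L_2$. With $\phi$ the density of $\gamma$, define
\begin{align*}
f_x(z)=\pi_2(\sqrt{s_2}x+z)/\phi(z).
\end{align*}
Then $\int f_x\,d\gamma=1$, so $0<\|f_x\|_q\le1$. The kernel $T_\rho$ is reversible with respect to $\gamma$, and $\rho\sqrt{s_2}=\sqrt{s_1}$. Therefore $\pi_1(\sqrt{s_1}x+z)/\phi(z)=T_\rho f_x(z)$. It follows that
\begin{align*}
I(X;L_2)&=d_2-\E\log f_X(N_2),\\
I(X;L_1)&\le D(P_{L_1|X}\|\pi_1|P_X)=d_1-\E\log T_\rho f_X(N_1).
\end{align*}

Apply the variational inequality $\E_P\psi\le D(P\|\gamma)+\log\E_\gamma e^\psi$ for each $x$, once with $\psi=q\log f_x$ and once with $\psi=-\lambda\log T_\rho f_x$. This gives
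\begin{align*}
\E\log f_X(N_2)&\le d_2/q+\E\log\|f_X\|_q,\\
-\E\log T_\rho f_X(N_1)&\le d_1/\lambda-\E\log\|T_\rho f_X\|_{-\lambda}.
\end{align*}
For $y\in(\rho^2,1)$, choose $1+\lambda=1/y$ and $q=1-\rho^2/y$. Then \eqref{eq:borell} applies, and
\begin{align*}
I(X;L_1)-I(X;L_2)\le\frac{d_1}{1-y}+\frac{\rho^2d_2}{y-\rho^2}.
\end{align*}
This bound is linear in $(d_1,d_2)$, so it can be averaged over any conditioning variable. Its infimum over $y$ is $(\sqrt{d_1}+\rho\sqrt{d_2})^2/(1-\rho^2)$, as claimed.

\section{Remaining constraints of Theorem \ref{thm:outer}}\label{app:rest}

\subsection{Proof of \eqref{eq:o2}}
We have $nr_1\le n\Sigma_1(\sigma)-\hb(bX_2^n+Z_1^n|W_1)$ and $\hb(X_2^n+Z_2^n|W_1)\ge nr_2$. Both $Z_1^n$ and $Z_2^n$ are independent of $(W_1,X_2^n)$.

If $|b|\ge1$, monotonicity in the SNR gives $\hb(bX_2^n+Z_1^n|W_1)\ge nr_2$.

If $|b|<1$, then given $W_1$ the vector $bX_2^n+Z_1^n$ has the law of $b(X_2^n+Z_2^n)$ plus independent Gaussian noise of variance $1-b^2$. The conditional entropy power inequality \cite{EGK} gives
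\begin{align*}
\exp\big(\tfrac2n\hb(bX_2^n+Z_1^n|W_1)\big)\ge b^2e^{2r_2}+1-b^2.
\end{align*}
In both cases \eqref{eq:o2} follows.

\subsection{Proof of \eqref{eq:o3}}
For $u\ge c^2$ with $u>0$, realize the cooperation link as
\begin{align*}
Y'=\sqrt uX_1+Z',\qquad Y=\frac c{\sqrt u}Y'+Z''.
\end{align*}
Here $Z'\sim\mathcal N(0,1)$ and $Z''\sim\mathcal N(0,1-c^2/u)$ are independent of each other, of the messages and of $Z_1,Z_2$. Since $Y$ is a degraded version of $Y'$, predicting $X_{1k}$ from $Y'^{k-1}$ is at least as accurate as predicting it from $Y^{k-1}$. Hence
\begin{align}\label{eq:pred}
I(W_1;Y'^n)=I(X_1^n;Y'^n)=\sum_k\hb(Y'_k|Y'^{k-1})\le nC(u\beta^2).
\end{align}

Now let $u>1$ and $V'_k=(W_2,Z''^n,Y'^{k-1},Y_{1,k+1}^n)$. Telescoping as in \eqref{eq:tele}, conditionally on $(W_2,Z''^n)$, gives
\begin{align*}
nr_1-I(W_1;Y'^n)\le\sum_k\big[I(W_1;Y_{1k}|V'_k)-I(W_1;Y'_k|V'_k)\big].
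\end{align*}
The input $X_{2k}$ is a function of $V'_k$, and $Z_{1k}$ is independent of $(W_1,V'_k)$. So the $k$th term is at most
\begin{align*}
I(X_{1k};X_{1k}+Z_{1k}|V'_k)-I(X_{1k};\sqrt uX_{1k}+Z'_k|V'_k).
\end{align*}
Apply Lemma \ref{lem:robust} with $s_1=1$, $s_2=u$, $d_1=0$ and $d_2=I(Z'_k;X_{1k},V'_k)$. It bounds this difference by $I(Z'_k;X_{1k},V'_k)/(u-1)$. Furthermore,
\begin{align*}
\sum_kI(Z'_k;X_{1k},V'_k)&\le\sum_kI(Z'_k;W_1,W_2,Z''^n,Z'^{k-1},Y_1^n)\\
&=I(Z'^n;Y_1^n|W_1,W_2,Z''^n)\le\hb(Y_1^n|W_1,W_2).
\end{align*}
The last quantity equals $I(X_2^n;bX_2^n+Z_1^n|W_1,W_2)$. By monotonicity and concavity in the SNR, it is at most $b_+\hb(Y_2^n|W_1,W_2)$, which is at most $nb_+\eta$ by \eqref{eq:N}. Together with \eqref{eq:pred}, this proves \eqref{eq:o3}.

\subsection{Proof of \eqref{eq:o5}}
Let $u\ge c^2$ and $u>s_0$. Put $e=nC(P_2)-\hb(Y_2^n|X_1^n)$. Since $\hb(Y_2^n|X_1^n)\ge\hb(Y_2^n|W_1)\ge nr_2$, we have $e\le n\eta$.

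Apply Lemma \ref{lem:robust} in dimension $n$ with
\begin{align*}
X=X_1^n,\qquad s_1=s_0,\qquad s_2=u,\qquad N_1=\frac{\mathrm{sign}(a)(X_2^n+Z_2^n)}{\sqrt{1+P_2}},\qquad N_2=Z'^n.
\end{align*}
Here $d_2=0$, and $d_1\le e$ because $\E\|N_1\|^2\le n$. With \eqref{eq:pred},
\begin{align*}
\hb(Y_2^n)&=I(X_1^n;Y_2^n)+nC(P_2)-e\\
&\le nC(u\beta^2)+nC(P_2)+\frac{s_0}{u-s_0}\,n\eta.
\end{align*}
Substituting this into \eqref{eq:sum2} gives \eqref{eq:o5}.

\section{Proof of Theorem \ref{thm:near}}\label{app:near}
The assumptions give $R_a\le C(P_1)\le R_c$ and $R_a<R_b$. So $R_\FD(\eta)\ge R_\FD(0)=R_a$.

Apply Theorem \ref{thm:outer} to $R_1=R_\FD(\eta)$ and $R_2=C(P_2)-\eta$, and put $\delta=C(p)-R_2\in[0,\eta]$. Let $q=(1+P_2)(1-e^{-2\eta})$, so that $q=\Theta(\eta)$ and $C(P_2-q)=R_2$. Then
\begin{align*}
p-(P_2-q)=e^{2R_2}(e^{2\delta}-1)\ge2\delta.
\end{align*}
Hence, for small $\eta$ and a constant $K$ that depends only on the channel,
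\begin{align}\label{eq:small}
\sqrt{P_2-p}\le\sqrt q-\frac\delta{\sqrt q},\qquad \Delta\le K\sqrt{\delta\eta}\le K\eta.
\end{align}
By \eqref{eq:adm} and \eqref{eq:o4}, it follows that $R_1=R_a+O(\sqrt\eta)$.

\subsection{Achievability in case (i)}
The function $\Phi$ is continuous and decreasing for $R\le C(c^2P_1)$. For small $\eta$,
\begin{align*}
\Phi(R_a)\ge R_a,\qquad \Phi(C(c^2P_1))=R_a+\eta<C(c^2P_1).
\end{align*}
So \eqref{eq:fix} has a unique solution $R_{\mathrm{IF}}$, and $R_{\mathrm{IF}}=R_a+O(\sqrt\eta)$.

In Theorem \ref{thm:inner}, take
\begin{align*}
p=P_2-q,\qquad \beta^2=\frac{e^{2R_{\mathrm{IF}}}-1}{c^2},\qquad \sigma=\mathrm{sign}(a)\,\alpha(R_{\mathrm{IF}})\sqrt q.
\end{align*}
The pair $(R_{\mathrm{IF}},R_2)$ meets the first, second and fourth constraints with equality. The right side of the third tends to $R_b>R_a$, so that constraint also holds for small $\eta$.

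We have $\alpha(R_a)^2=P_1(1-s_0/c^2)>0$ and $q=2(1+P_2)\eta+O(\eta^2)$. Expanding \eqref{eq:fix} gives $R_{\mathrm{IF}}=R_a+\kappa\sqrt\eta+O(\eta)$.

\subsection{Converse in case (i)}
Since $R_1\to R_a$, the number $\alpha=\alpha(R_1)$ is bounded away from zero. Inequality \eqref{eq:o5} with $u=c^2$ gives $R_1\le C(c^2\beta^2)+O(\eta)$. Therefore $\sqrt{P_1-\beta^2}\le\alpha+O(\eta)$. With \eqref{eq:adm} and \eqref{eq:small},
\begin{align*}
a\sigma\le|a|\alpha\sqrt q-\frac{|a|\alpha\,\delta}{\sqrt q}+O(\eta^{3/2}).
\end{align*}
In \eqref{eq:o4}, bound $C$ by its tangent at $a^2P_1+P_2+2|a|\alpha\sqrt q$. For some constant $K'>0$, this gives
\begin{align*}
R_1\le\Phi(R_1)-\frac{K'\delta}{\sqrt\eta}+K\sqrt{\delta\eta}+O(\eta^{3/2}).
\end{align*}
For every $\delta\ge0$, the two middle terms sum to at most $K^2\eta^{3/2}/(4K')$. Since $R_1\ge R_{\mathrm{IF}}$ and $\Phi$ is decreasing, $\Phi(R_1)\le R_{\mathrm{IF}}$. Hence $R_1\le R_{\mathrm{IF}}+O(\eta^{3/2})$.

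\subsection{Case (ii)}
Use \eqref{eq:o5} with $u=s_0(1+\sqrt\eta)\ge c^2$. It gives
\begin{align*}
C(s_0P_1)=R_a\le R_1\le C(s_0\beta^2)+O(\sqrt\eta).
\end{align*}
So $P_1-\beta^2=O(\sqrt\eta)$, and $|\sigma|=O(\eta^{3/4})$ by \eqref{eq:adm}. Now \eqref{eq:o4} and \eqref{eq:small} give $R_1\le R_a+O(\eta^{3/4})$.

\end{document}
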